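\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\half}{\tfrac12\one}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Monotone Submodular + Concave over Matroid Bases:\\ The Price of Choosing a Set}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a convex body, the sum of a monotone DR-submodular function and a concave function can be maximized with coefficients arbitrarily close to $1-1/e$ and $1$, under smoothness and non-negativity assumptions. We determine, up to logarithmic factors, what this guarantee costs when the output must be a set. The objective is $g(S)+C(\sum_{i\in S}a_i)$ over the bases of a matroid, where $g$ is non-negative, monotone and submodular, $C$ is concave and Lipschitz, and $\|a_i\|_2\le1$. We give a randomized polynomial time algorithm (in real arithmetic) that obtains, in expectation and up to a small additive error, a $1-1/e-\eps$ fraction of the submodular value of any base, plus its entire concave value after its feature sum is perturbed by Gaussian noise of standard deviation $O(\eps^{-1/2})$. The noise does not depend on the number of elements, the rank or the dimension. We then prove that noise $\tilde\Omega(\eps^{-1/2})$ is necessary for every algorithm whose number of value queries is polynomial in the size of the instance and $1/\eps$. Our algorithm alternates between optimizing and rounding. We show that a single rounding that keeps a $1-\eps$ fraction of the multilinear extension needs noise $\tilde\Omega(\eps^{-1})$.
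\end{abstract}

\section{Introduction}

Submodularity and concavity are two of the main reasons why maximization problems in machine learning are tractable, and many objectives involve both. A summary of a data set should be diverse and should also reproduce the statistics of the data. An experiment should be informative and should also balance covariates. \citet{MFK} introduced the problem of maximizing $G(x)+C(x)$ over a convex body, for DR-submodular $G$ and concave $C$. When both functions are smooth and non-negative and $G$ is monotone, they obtain a value close to $(1-1/e)G(o)+C(o)$, where $o$ is an optimal point. Each term thus gets the coefficient that it would get on its own.

A summary or an experiment is a set, however, and \citet{MFK} leave their solutions fractional. The two terms call for different rounding methods. Pipage and swap rounding preserve submodular values by making elements negatively correlated, but when $k$ elements are chosen they can move a sum of unit feature vectors by about $\sqrt k$. Discrepancy methods move this sum by only a constant in each direction, but they create positive correlations that can hurt the submodular term. Something must be given up, since it is NP-hard even to decide whether a set has a prescribed feature sum.

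In this paper we find the rate of exchange between the two terms. Let $F(S)=g(S)+C(A\one_S)$, where $g$ is a non-negative monotone submodular function, $C$ is a Lipschitz concave function, and the columns of $A\in\bR^{d\times n}$ have Euclidean norm at most $1$. Write $C_\sigma(p)=\bE\,C(p+\sigma\zeta)$, where $\zeta$ is a standard Gaussian vector. Given a matroid and a tolerance $\delta>0$, we look for a random base $S$ such that
\begin{equation}\label{eq:goal}
\bE F(S)\ \ge\ (1-1/e-\eps)\,g(O)+C_\sigma(A\one_O)-\delta\qquad\text{for every base }O.
\end{equation}
The parameter $\sigma$ describes the loss for all concave terms at once. For example, if $C$ is $L$-smooth, then $C_\sigma\ge C-Ld\sigma^2/2$. We prove the following.

\begin{itemize}
\item \textsc{Rounded Non-oblivious Search} (Algorithm~\ref{alg:main}) achieves \eqref{eq:goal} with $\sigma=O(\eps^{-1/2})$, where the hidden constant is absolute (Theorem~\ref{thm:main}). Consequently, one can add to a matroid any $d$ two-sided linear constraints with columns of norm at most $1$, and get a $(1-1/e-\eps)$-approximation with additive violation $O(\sqrt{\eps^{-1}\log(d/\eps)})$ (Corollary~\ref{cor:constraints}).
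\item The exponent $1/2$ is optimal. An algorithm achieving \eqref{eq:goal} with a number of value queries polynomial in $n$ and $1/\eps$ needs $\sigma=\Omega(\eps^{-1/2}\log^{-3/2}\eps^{-1})$ (Theorem~\ref{thm:lower}). This holds for a uniform matroid, polylogarithmic $d$, $g\le1$ and $\delta=\eps$. At rank $k$, the exact coefficient $1-1/e$ with $\delta\le1/k$ therefore requires $\sigma=\tilde\Omega(\sqrt k)$.
\item The usual way to keep the coefficient $1-1/e-\eps$ is to round once while preserving a $1-\eps$ fraction of the multilinear extension. Such a rounding must have error $\tilde\Omega(\eps^{-1})$, even if it knows $g$ and has unlimited time (Theorem~\ref{thm:barrier}).
\end{itemize}

\paragraph*{Related Work.}
For linear $C$ we have $C_\sigma=C$, and \eqref{eq:goal} is the guarantee of \citet{SVW}; see also \citet{Fel}. Non-oblivious potentials for submodular maximization are due to \citet{FW}. The one we use is a version of the continuous potentials of \citet{MFK} and \citet{Zha}. Pipage and swap rounding for submodular objectives were developed by \citet{CCPV} and \citet{CVZ}. The latter handles linear side constraints through concentration, so its additive error grows with their right-hand sides. \citet{Miz} treat a constant number of packing and covering constraints with a multiplicative violation.

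On the discrepancy side, the Gram--Schmidt walk of \citet{BDGL} rounds a point of the cube with $O(1)$-subgaussian error, and \citet{HSSZ} use it to trade balance against independence. Rounding with low discrepancy inside a matroid polytope is studied by \citet{BN}, \citet{BLRT} and \citet{Erc}. The last of these is closest to our rounding step, as it gives guarantees in convex order and also works in dyadic cells of the base polytope. \citet{GFL} achieve constant $\ell_\infty$ discrepancy in the cube in polynomial time. To our knowledge, these works give no approximation guarantee for a submodular objective. Our query lower bound perturbs the hidden set construction of \citet{NW}.

\section{Setting and Notation}\label{sec:setting}

We are given an independence oracle for a matroid on $N=[n]$, and we denote its base polytope by $P$. The matrix $A\in\bR^{d\times n}$ is explicit, and its columns obey $\|a_i\|\le1$ (unmarked norms are Euclidean). We have value oracles for a monotone submodular function $g\colon2^N\to[0,\Lambda]$ and a concave $\Lambda$-Lipschitz function $C\colon\bR^d\to\bR$, which may be negative. Running time counts oracle calls, real arithmetic operations, and uniform and Gaussian samples.

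For a set function $h$, let $h(i\mid T)=h(T\cup\{i\})-h(T)$. Its multilinear extension $H(x)$, written with the matching capital letter, is the expected value of $h$ on a set that contains each $i$ independently with probability $x_i$. If $h$ is submodular, then $\nabla H$ is coordinate-wise non-increasing, and $H$ is concave along non-negative directions and convex along the directions $e_i-e_j$ \citep{CCPV}. If $h$ is also non-negative, then $\max h\le4H(\half)$ \citep{FMV}.

\begin{definition}[Subgaussian vector]
A random vector $X$ is $s$-subgaussian if $\bE e^{\inner{\theta,X}}\le e^{s^2\|\theta\|^2/2}$ for every $\theta$.
\end{definition}

In a sum whose terms are subgaussian conditioned on the earlier terms, the squares of the parameters add. By Theorem~1.1 of \citet{vH}, there is an absolute constant $c_0$ such that every $s$-subgaussian $X$ and every concave $\phi\colon\bR^d\to\bR$ obey
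\begin{equation}\label{eq:comparison}
\bE\phi(X)\ge\bE\phi(c_0s\zeta).
\end{equation}
Note also that $(C_s)_t=C_{\sqrt{s^2+t^2}}$. Hence, by Jensen's inequality, $C_s$ is non-increasing in $s$ and $C_s\le C$.

We use two standard facts about base polytopes \citep{Fuj}. First, for $y\in P$, let $V(y)$ be the linear space parallel to the smallest face containing $y$. There is a partition of $N$ into \emph{blocks} such that $V(y)$ consists of the vectors summing to zero on every block. The element $i$ forms a block on its own exactly when $y_i\in\{0,1\}$. Second, a non-empty intersection of an integer multiple of $P$ with an integral box whose sides have length at most $1$ is a translate of a matroid base polytope. The blocks and the rank function of this matroid are computable by submodular minimization. The longest feasible step in a given direction is also computable in polynomial time \citep{Nag}.

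\section{Main Algorithms and Results}\label{sec:results}

Our algorithm maintains a base $S$. In each iteration it chooses a point $x\in P$ and rounds $(1-\eps)\one_S+\eps x$ to a new base. A rounding adds constant noise to the feature sum, while older noise shrinks by a factor of $1-\eps$. The noise therefore settles at $O(\eps^{-1/2})$.

The difficulty is that an iteration gains only order $\eps$ in the submodular term, so the rounding may lose only order $\eps^2$. Sections~\ref{sec:gs}--\ref{sec:dyadic} construct a rounding with constant noise whose loss near a base is of second order. Section~\ref{sec:search} analyzes the search. Table~\ref{tab} lists the resulting bound together with the lower bounds of Section~\ref{sec:lower}.

\begin{table}[t]
\centering\small
\caption{The noise $\sigma$ needed to lose only $\eps$ in the submodular term.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
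Method & Guarantee & $\sigma$\\
\midrule
Algorithm~\ref{alg:main} & \eqref{eq:goal} & $O(\eps^{-1/2})$\\
Any algorithm with $\mathrm{poly}(n,1/\eps)$ queries & \eqref{eq:goal}, with $\delta=\eps\Lambda$ & $\Omega(\eps^{-1/2}\log^{-3/2}\eps^{-1})$\\
Any rounding with $\sigma$-subgaussian error & $\bE g(S)\ge(1-\eps)G(x)$ & $\Omega(\eps^{-1}\log^{-3/2}\eps^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gram--Schmidt Rounding Algorithm}\label{sec:gs}

We start with a rounding that ignores the submodular term. It is the walk of \citet{BDGL}, run inside the faces of $P$, and its analysis follows their orthogonality argument and that of \citet{HSSZ}.

Given the current point $y$, choose a fractional coordinate $p$ as the \emph{pivot}, and keep it until it becomes integral. The steps with a common pivot form a \emph{phase}. In step $t$, let $V_t=V(y)$, and let $u_t$ minimize $\|Au\|$ subject to $u\in V_t$ and $u_p=1$. Move to one of the two endpoints of the segment $P\cap(y+\bR u_t)$, with probabilities that make the expected move zero. Each step passes to a smaller face, so a base is reached within $n$ steps.

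\begin{lemma}\label{lem:gs}
Started at $y\in P$, the walk returns a base $S$ such that $\bE\one_S=y$ and $A(\one_S-y)$ is $\sqrt{40}$-subgaussian.
\end{lemma}
\begin{proof}
The walk is a martingale, which gives the first claim. The block of $p$ contains another element $j$, and $e_p-e_j$ is a candidate for $u_t$. Thus $\|Au_t\|\le2$.

Let $w_t=Au_t$ in the first step of a phase, and $w_t=A(u_t-u_{t-1})$ in the other steps. By minimality, $Au_t$ is orthogonal to $W_t=\{Au:u\in V_t,\ u_p=0\}$. These spaces decrease within a phase, so $w_t\perp W_t$. Moreover, $w_s\in W_t$ for every $s>t$, because the $p$-th coordinate of the directions is $1$ throughout the phase and $0$ afterwards. Hence all the vectors $w_t$ are pairwise orthogonal.

Fix $\theta$ and condition on the history before some phase. Let $M_t$ be the change in $\inner{\theta,Ay}$ from the start of the phase through step $t$, and let $R_t=\sum_{s\le t}|\inner{\theta,w_s}|$, summing over steps of this phase. Then $M_t$ is the sum of the terms $\inner{\theta,w_s}$, each multiplied by the total change of $y_p$ in steps $s,\dots,t$. Therefore $|M_t|\le R_t$.

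Let $M,R$ be the values at the end of the phase. Since $R_t$ is known before step $t$, we may stop the martingale $M_t$ just before the first step with $R_t>1/2$. The stopped value $M'$ has mean zero and $|M'|\le\min\{1/2,R\}$. Also, $M-M'\le4R^2$, as this difference is zero when $R\le1/2$ and is always at most $2R$. Consequently,
\[
\bE e^{M-5R^2}\le\bE e^{M'-M'^2}\le\bE[1+M']=1.
\]
The non-zero vectors $w_s$ of a phase obey $\sum_s\|w_s\|^2\le4$, since their sum is the last $Au_t$. Thus $R^2\le4\sum_s\inner{\theta,w_s}^2/\|w_s\|^2$. By Bessel's inequality, the values $R^2$ of all phases add up to at most $4\|\theta\|^2$. Applying the displayed bound to one phase after another gives $\bE e^{\inner{\theta,A(\one_S-y)}}\le e^{20\|\theta\|^2}$.
\end{proof}

\subsection{Guided Pipage Algorithm}\label{sec:guided}

In this section we assume $\half\in P$, and round this point using Algorithm~\ref{alg:guided}, which has a parameter $\rho\in(0,1/2]$. The algorithm takes the directions of pipage rounding and damps their components that have a large effect on the feature sum.

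\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Guided Pipage} $(\rho)$}\label{alg:guided}
Let $\eta\gets2^{-14}\rho^2$, $\gamma\gets\eta/n$, $T\gets3\lceil\log_2\eta^{-1}\rceil$ and $y\gets\half$. Set a clock to $0$.\;
\While{$y$ is not integral and the clock is below $T$}{
Order every block of $y$. Let $B$ have a column $e_i-e_j$ for every two consecutive elements $i,j$ of a block.\;
$U\gets B(I+\eta^2B^\top A^\top AB)^{-1}$.\;
For every column $k$, let $s_k^\pm\gets\max\{s\le\gamma:y\pm sUe_k\in P\}$.\;
Let $\omega\gets(\sum_k1/(s_k^+s_k^-))^{-1}$, and pick $k$ with probability $\omega/(s_k^+s_k^-)$.\;
Let $\xi\gets s_k^+$ with probability $s_k^-/(s_k^++s_k^-)$, and $\xi\gets-s_k^-$ otherwise.\;
Update $y\gets y+\xi Ue_k$, and advance the clock by $\omega$.\;
}
\Return the base obtained by applying Lemma~\ref{lem:gs} to $y$.
\end{algorithm}

We will couple the output with a genuine pipage process, so that the two are close in every coordinate. The next lemma shows that this suffices, however the differences are correlated.

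\begin{lemma}\label{lem:stability}
Let $Z\in[0,1]^n$ be random and obey $\bE H(Z)\ge H(\half)$ for every submodular $h$. Let $S$ be a random set with $\bE|(\one_S)_i-Z_i|\le\nu$ for every $i$. Then $\bE h(S)\ge(1-32\sqrt\nu)H(\half)$ for every non-negative submodular $h$.
\end{lemma}
\begin{proof}
Suppose first that $Z=\one_X$ for a uniformly random set $X$. Give the elements independent uniform times $t_i\in[0,1]$, independently of $(X,S)$, and let $N_i=\{j:t_j<t_i\}$. Expanding $h(X)$ and $h(X\cap S)$ in this order, submodularity gives
\[
h(X)-h(X\cap S)\le\sum_{i\in X\setminus S}h(i\mid X\cap N_i)^+.
\]
Let $\mu_{i,\lambda}(p)$ be the probability that $h(i\mid R)>\lambda$, where $R$ contains each element other than $i$ independently with probability $p$. This event is decreasing in $R$. Considering the union of two independent samples, as in \citet{BT}, gives $\mu_{i,\lambda}(p)\le\mu_{i,\lambda}(p/2)^2$. Given $t_i=t$, the probability that both $i\in X\setminus S$ and $h(i\mid X\cap N_i)>\lambda$ is therefore at most $\min\{\nu,\mu_{i,\lambda}(t/2)\}\le\sqrt\nu\,\mu_{i,\lambda}(t/4)$. Integrating,
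\[
\bE[h(X)-h(X\cap S)]\le4\sqrt\nu\sum_i\int_0^\infty\!\!\int_0^1\mu_{i,\lambda}(p)\,dp\,d\lambda=4\sqrt\nu\;\bE\sum_ih(i\mid N_i)^+.
\]
The last sum is at most the value of the set $\{i:h(i\mid N_i)>0\}$, and so at most $4H(\half)$. Applying the same argument to $T\mapsto h(N\setminus T)$ gives the same bound on $\bE[h(X)-h(X\cup S)]$. Since $h(S)\ge h(X\cap S)+h(X\cup S)-h(X)$, the lemma holds in this case.

For the general case, consider the linear program that minimizes $\bE h(X')$ over all couplings of a random set $X'$ with the uniform set $X$ such that $\Pr[i\in X\triangle X']\le\nu$ for all $i$. We have just bounded its value. By duality, there are weights $w_i\ge0$ for which the function $h_w(T)=\min_{T'}[h(T')+w(T\triangle T')]$ obeys
\[
H_w(\half)-\nu\,w(N)\ge(1-32\sqrt\nu)H(\half).
\]
The function $h_w$ is submodular, being a partial minimum of a jointly submodular function. Furthermore, $h_w\le h$ and $|\partial_iH_w|\le w_i$. Hence
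\[
\bE h(S)\ge\bE H_w(\one_S)\ge\bE H_w(Z)-\nu\,w(N)\ge H_w(\half)-\nu\,w(N).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:guided}
Algorithm~\ref{alg:guided} runs in expected time polynomial in $n,d,1/\rho$. Its output $S$ obeys $\bE\one_S=\half$, the vector $A(\one_S-\half)$ is $O(\rho^{-3})$-subgaussian, and every submodular $h$ obeys
\[
\bE h(S)\ge(1-\rho)H(\half)+\rho\cdot\tfrac12\big(h(\varnothing)+h(N)\big).
\]
\end{lemma}
\begin{proof}
The columns of $U$ lie in $V(y)$, so $s_k^\pm>0$. Given $k$, the step $\xi$ has mean zero and variance $s_k^+s_k^-$. Thus $y$ is a martingale, and $\bE(\xi c_k)^2=\omega\|c\|^2$ for every vector $c$ indexed by the columns. Note that $\omega\le\gamma^2\le1$.

\emph{Running time.} If all $s_k^\pm$ equal $\gamma$, the clock advances by at least $\gamma^2/n$. Otherwise, with probability at least $1/(2n)$ we pick a column minimizing $s_k^+s_k^-$ and take its shorter step, which leads to a smaller face. So the expected number of iterations is $O(Tn/\gamma^2+n^2)$.

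\emph{Noise.} The singular values of $AU$ have the form $s/(1+\eta^2s^2)\le1/(2\eta)$. If $\|\theta\|\le2n$, an increment of $\inner{\theta,Ay}$ thus has absolute value at most $1$ and conditional variance at most $\omega\|\theta\|^2/(4\eta^2)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, at the end of the loop we have
\[
\bE e^{\inner{\theta,A(y-\frac12\one)}}\le e^{(T+1)\|\theta\|^2/(4\eta^2)}.
\]
For $\|\theta\|>2n$ this holds because $\|A(y-\half)\|\le n/2$. Together with Lemma~\ref{lem:gs}, the subgaussian parameter is $O(\sqrt T/\eta)=O(\rho^{-3})$.

\emph{Speed of a coordinate.} Write $U=B-B\Pi$, where $\Pi=I-(I+\eta^2B^\top A^\top AB)^{-1}$. Since $\Pi^2\preceq\Pi\preceq\eta^2B^\top A^\top AB$, every row of $\Pi$ has norm at most $2\eta$. If $y_i$ is integral, the rows $B_i$ and $U_i$ vanish. Otherwise $B_i$ has one or two non-zero entries, each $\pm1$, and therefore
\begin{equation}\label{eq:rows}
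\|U_i\|\ge1-4\eta\ge\tfrac12,\qquad\|B_i-U_i\|\le4\eta\le8\eta\|U_i\|.
\end{equation}
A fractional coordinate thus gains variance at least $\omega/4$ in each iteration. A martingale in $[0,1]$ gains at most $1/4$ in total. So from any state, the expected further clock time for which $y_i$ stays fractional is at most $1$. At least $2$ units pass between the moments at which the clock first reaches $3j$ and $3j+3$. By Markov's inequality, $y_i$ stays fractional through such a period with conditional probability at most $1/2$. Hence it is fractional after the loop with probability at most $2^{-T/3}\le\eta$.

\emph{The coupling.} Start a second process at $z=\half$. In each iteration, add $\xi B_{ik}$ to every coordinate $z_i$ that lies in $[\gamma,1-\gamma]$, and leave the others unchanged. Then $z$ stays in the cube. Given $k$, it makes a move of mean zero along $e_i-e_j$ or along one axis, or does not move. Its final value $Z$ therefore obeys $\bE H(Z)\ge H(\half)$ for every submodular $h$.

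Fix $i$, and let $y^*$ be the value of $y_i$ when $z_i$ leaves $[\gamma,1-\gamma]$ or the loop ends, whichever is first. Until then, $z_i-y_i$ is a martingale whose conditional variances are, by \eqref{eq:rows}, at most $64\eta^2$ times those of $y_i$. Hence $\bE|Z_i-y^*|\le4\eta$. If $z_i$ left the interval, then $y^*(1-y^*)\le\gamma+|Z_i-y^*|$. Otherwise $y^*$ is the value of $y_i$ after the loop. Since the conditional probability of $i\in S$ is $y^*$,
\[
\bE|(\one_S)_i-Z_i|\le4\eta+2\,\bE[y^*(1-y^*)]\le4\eta+2(\gamma+4\eta)+\eta/2\le15\eta.
\]
As $32\sqrt{15\eta}\le\rho$, Lemma~\ref{lem:stability} gives $\bE h(S)\ge(1-\rho)H(\half)$ for non-negative submodular $h$. For a general submodular $h$, apply this to $h-m$, where $m(R)=h(\varnothing)+\sum_{i\in R}h(i\mid[i-1])\le h(R)$. The mean of $m$, both on $S$ and on a uniform set, is $\frac12(h(\varnothing)+h(N))$.
\end{proof}

\subsection{Dyadic Rounding Algorithm}\label{sec:dyadic}

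We next round any $y\in P\cap2^{-L}\mathbb Z^n$ one binary digit at a time, following \citet{LSV}. The procedure, which we call \textsc{Round}, performs the following step for $\ell=L,\dots,1$. Let $I$ be the set of coordinates of $y$ that are odd multiples of $2^{-\ell}$, and let $y^-=y-2^{-\ell}\one_I$. By Section~\ref{sec:setting},
\[
\{v\in[0,1]^I:y^-+2^{1-\ell}v\in P\}
\]
is a matroid base polytope, and it contains $\frac12\one_I$. Run Algorithm~\ref{alg:guided} on it with $\rho_\ell=1/(4\ell^2)$ to get $R\subseteq I$, and replace $y$ by $y^-+2^{1-\ell}\one_R$.

To state the guarantee, let $J\subseteq[L]$ contain each $\ell$ independently with probability $\rho_\ell$, and let $K=2^{|J|}$. Since $\sum_\ell\rho_\ell\le\pi^2/24$,
\begin{equation}\label{eq:K}
\Pr[K=1]\ge\tfrac12,\qquad\bE K=\prod_\ell(1+\rho_\ell)\le2,\qquad\bE K^3=\prod_\ell(1+7\rho_\ell)\le18.
\end{equation}

\begin{lemma}\label{lem:round}
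\textsc{Round}$(y)$ runs in expected time polynomial in $n,d,L$, and returns a base $S$ for which $A(\one_S-y)$ is $O(1)$-subgaussian. Moreover, there is a random vector $Y\in[0,1]^n$, defined jointly with $K$, such that
\[
\bE[Y\mid K]=y,\qquad Y\le Ky,\qquad\one-Y\le K(\one-y),
\]
and $\bE h(S)\ge\bE H(Y)$ for every submodular $h$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:guided}, the squared subgaussian parameters of the levels add up to $\sum_\ell4^{1-\ell}O(\ell^{12})=O(1)$.

We compare \textsc{Round} with a process that ignores $P$ and $A$. Let $b^\ell\in\{0,1\}^n$ consist of $n$ copies of one fair bit if $\ell\in J$, and of $n$ independent fair bits otherwise, independently across levels. Let $r_\ell(x)$ round each $x_i$ to a multiple of $2^{1-\ell}$, downward if $b^\ell_i=0$ and upward if $b_i^\ell=1$. Put $h_0=h$, and define $h_\ell(x)=\bE h_{\ell-1}(r_\ell(x))$ on $[0,1]^n\cap2^{-\ell}\mathbb Z^n$.

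For fixed bits, $r_\ell$ is a non-decreasing map on each coordinate separately, so it commutes with coordinate-wise maxima and minima. By induction, $h_\ell(x)+h_\ell(x')\ge h_\ell(x\vee x')+h_\ell(x\wedge x')$ for all $\ell$. In particular, $R\mapsto h_{\ell-1}(y^-+2^{1-\ell}\one_R)$ is submodular. For this function, Lemma~\ref{lem:guided} says that the expected value of $h_{\ell-1}$ after level $\ell$ of \textsc{Round} is at least the value of $h_\ell$ before it. Thus $\bE h(S)\ge h_L(y)=\bE h(X)$, where $X=r_1(\cdots r_L(y))$.

Conditioned on $J$ and on the $|J|$ shared bits, the coordinates of $X$ are independent. Let $Y$ be their conditional mean, so that $\bE h(X)=\bE H(Y)$. Conditioned on $J$ alone, every coordinate is rounded using $L$ independent fair bits, so $\bE[Y\mid J]=y$. This expresses $y$ as the average of $K$ equally likely values of $Y$ in $[0,1]^n$, which gives the two inequalities.
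\end{proof}

By \eqref{eq:comparison}, there is an absolute constant $\kappa\ge1$ such that the output of \textsc{Round}$(y)$ obeys
\begin{equation}\label{eq:kappa}
\bE C_s(A\one_S)\ge C_{\sqrt{s^2+\kappa^2}}(Ay)\qquad\text{for every }s\ge0.
\end{equation}

\subsection{Rounded Non-oblivious Search Algorithm}\label{sec:search}

We may assume that $\eps\le1/4$ is a power of $1/2$ and that $\delta\le\Lambda$. Let $\tau=\kappa/\sqrt\eps$, and define
\[
\bar G(x)=\int_\eps^1\frac{e^{s-1}}{s}G(sx)\,ds,\qquad\hat G(x)=\int_\eps^1e^{s-1}G(sx)\,ds.
\]
The function $\bar G$ is the multilinear extension of a monotone submodular function $\bar g$ with $0\le\bar g\le g\ln\eps^{-1}$.

\begin{observation}\label{obs:potential}
For all sets $O,S$, points $x'\le x$ of the cube and $\theta\in[1/2,1]$:
\begin{enumerate}
\item[(a)] $\inner{\one_O,\nabla\bar G(x)}\ge(1-1/e-\eps)g(O)-\hat G(x)$;
\item[(b)] $\inner{\one_S,\nabla\bar G(\theta\one_S)}\le(1+2(1-\theta))g(S)-\hat G(\one_S)$;
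\item[(c)] $\hat G(x)-\hat G(x')\le\bar G(x)-\bar G(x')$.
\end{enumerate}
\end{observation}
\begin{proof}
We have $\nabla\bar G(x)=\int_\eps^1e^{s-1}\nabla G(sx)\,ds$. Part (a) follows by integrating $\inner{\one_O,\nabla G(sx)}\ge G(sx\vee\one_O)-G(sx)\ge g(O)-G(sx)$. Integration by parts gives $\inner{x,\nabla\bar G(x)}\le G(x)-\hat G(x)$. For (b), put $x=\theta\one_S$ and divide by $\theta$. Then use $G(\theta\one_S)\le g(S)$ and $\hat G(\theta\one_S)\ge\theta\hat G(\one_S)$, the latter by concavity along rays. Part (c) follows from monotonicity and $1/s\ge1$.
\end{proof}

The direction of each iteration is chosen in anticipation of the rounding. Let $\cE$ be the event $K\le1/(2\eps)$, and write $\bE[\,\cdot\,;\cE]$ for an expectation restricted to it. By \eqref{eq:K}, $\Pr[\cE]\ge1-144\eps^3$. For a base $S$ and $x\in P$, let $x^\circ$ be $x$ with the coordinates of $S$ set to zero. On $\cE$, let $z_K=\one_S+K\eps x^\circ$ and $D_K=\bar G(z_K)-\bar g(S)$. Define
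\begin{align*}
\Gamma_S(x)&=\bE\Big[\frac{D_K}{K\eps}+\sum_{i\in S}x_i\,\partial_i\bar G(\one_S)\,;\,\cE\Big],\\
Q_S(x)&=\eps^{-1}\,C_{(1+\eps)\tau}\big(A((1-\eps)\one_S+\eps x)\big),\\
\gap_S(x)&=\max_{x'\in P}\inner{x'-x,\nabla\Gamma_S(x)+\nabla Q_S(x)}.
\end{align*}
Thus $\partial_i\Gamma_S(x)$ equals $\bE[\partial_i\bar G(z_K);\cE]$ for $i\notin S$, and $\Pr[\cE]\,\partial_i\bar G(\one_S)$ for $i\in S$.

\begin{observation}\label{obs:fw}
In time polynomial in $n,d,1/\eps,\Lambda/\delta$ one can find a random $x\in P$ with $\bE\gap_S(x)\le\delta$ and $\eps x\in2^{-L}\mathbb Z^n$, for a polynomially bounded $L\ge\log_2\eps^{-1}$ fixed in advance.
\end{observation}
\begin{proof}
Whatever $L$ is, the first and second partial derivatives of $\Gamma_S$ and $Q_S$ are at most $\Lambda$ in absolute value. For $Q_S$ this uses $\|\nabla^2C_s\|\le\Lambda/s$ and $\tau\ge1$. The gradient of the sum can be estimated with expected $\ell_1$ error $\delta/4$ from polynomially many samples, using marginals of $g$ and the identity $\nabla C_s(p)=\bE[\zeta\,(C(p+s\zeta)-C(p))]/s$.

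Run the Frank--Wolfe method on $\Gamma_S+Q_S$ from a vertex, using these estimates. Let the step size $\beta$ be the largest power of $1/2$ not exceeding $\delta/(4n^2\Lambda)$. A step from $x$ gains at least $\beta(\gap_S(x)-\delta/2)-\beta^2n^2\Lambda$ in expectation, and the objective varies by at most $2n\Lambda$ over $P$. So a uniformly random one of the first $\lceil8n\Lambda/(\beta\delta)\rceil$ iterates has expected gap at most $\delta$. Each step adds $\log_2\beta^{-1}$ binary digits.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Rounded Non-oblivious Search} $(\eps,\delta)$}\label{alg:main}
Let $S_0$ be any base, and let $T\gets\lceil(n+2\ln\eps^{-1})\Lambda/(\eps\delta)\rceil$.\;
\For{$t=0$ \KwTo $T-1$}{
Find $x_t\in P$ by applying Observation~\ref{obs:fw} to $S_t$.\;
$S_{t+1}\gets\textsc{Round}((1-\eps)\one_{S_t}+\eps x_t)$.\;
}
\Return a uniformly random base among $S_0,\dots,S_{T-1}$.
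\end{algorithm}

The next two lemmas analyze one iteration of Algorithm~\ref{alg:main}. In both, $S$ and $O$ are bases, $x\in P$ is fixed, $y=(1-\eps)\one_S+\eps x$ and $S'=\textsc{Round}(y)$.

\begin{lemma}\label{lem:substep}
Let $\Delta=\bE\bar g(S')-\bar g(S)$. For an absolute constant $c_1$,
\[
(1+4\eps)\Delta\ge\eps\big[\inner{x-\one_O,\nabla\Gamma_S(x)}+(1-1/e-c_1\eps)g(O)-(1+c_1\eps)g(S)\big].
\]
\end{lemma}
\begin{proof}
Write the vector of Lemma~\ref{lem:round} as $Y=\one_S-u+v$, where $u\ge0$ is supported on $S$ and $v\ge0$ outside $S$. Then
\[
u\le K\eps\one_S,\qquad v\le K\eps x^\circ,\qquad\bE[v\mid K]=\eps x^\circ,\qquad\bE[u_i\mid K]=\eps(1-x_i)\quad(i\in S).
\]
On $\cE$ we use the submodular inequality $\bar G(Y)+\bar g(S)\ge\bar G(\one_S+v)+\bar G(\one_S-u)$. Outside $\cE$ we use $\bar G(Y)\ge0$, which costs at most $144\eps^3\bar g(S)\le144\eps^2g(S)$. Hence $\Delta\ge\Delta^+-\Delta^--144\eps^2g(S)$, where
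\[
\Delta^+=\bE[\bar G(\one_S+v)-\bar g(S);\cE],\qquad\Delta^-=\bE[\bar g(S)-\bar G(\one_S-u);\cE].
\]
Since $\nabla\bar G$ is non-increasing, conditioning on $K$ gives
\begin{align*}
\Delta^+&\ge\bE[\inner{v,\nabla\bar G(z_K)};\cE]=\eps\sum_{i\notin S}x_i\,\partial_i\Gamma_S(x),\\
\Delta^-&\le\eps\,\bE\Big[\sum_{i\in S}(1-x_i)\,\partial_i\bar G((1-K\eps)\one_S)\,;\cE\Big]\\
&\le\eps\Big[(1+4\eps)g(S)-\Pr[\cE]\,\hat G(\one_S)-\sum_{i\in S}x_i\,\partial_i\Gamma_S(x)\Big].
\end{align*}
The last step uses Observation~\ref{obs:potential}(b) and $\bE K\le2$. Therefore,
\begin{equation}\label{eq:first}
\Delta\ge\eps\big[\inner{x,\nabla\Gamma_S(x)}+\Pr[\cE]\,\hat G(\one_S)-(1+148\eps)g(S)\big].
\end{equation}

We now bring in $O$. We have $\nabla\Gamma_S(x)\ge\bE[\nabla\bar G(z_K);\cE]$, and $D_K\le KD_1$ by concavity along $x^\circ$. Parts (a) and (c) of Observation~\ref{obs:potential} thus yield
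\begin{equation}\label{eq:second}
\inner{\one_O,\nabla\Gamma_S(x)}\ge\Pr[\cE]\big((1-1/e-\eps)g(O)-\hat G(\one_S)\big)-2D_1.
\end{equation}

The term $D_1$ can be large, but only if the iteration gains a lot. When $K=1$ we have $Y=y$ and $v=\eps x^\circ$. So monotonicity and \eqref{eq:K} give $\Delta^+\ge D_1/2$. Since $\Delta^-\le2\eps g(S)$ and $\eps\le1/4$, it follows that
\begin{equation}\label{eq:third}
D_1\le2\Delta+76\eps\,g(S).
\end{equation}
Use \eqref{eq:second} to eliminate $\Pr[\cE]\hat G(\one_S)$ from \eqref{eq:first}, and then use \eqref{eq:third} to eliminate $D_1$. This proves the lemma with $c_1=300$.
\end{proof}

Later directions depend on earlier noise, so the accumulated noise cannot be treated as independent of the trajectory. We handle this by tracking the smoothed function $C_\tau$.

\begin{lemma}\label{lem:concstep}
$\bE C_\tau(A\one_{S'})\ge(1-\eps)C_\tau(A\one_S)+\eps\big[C_{2\tau}(A\one_O)-\inner{x-\one_O,\nabla\Gamma_S(x)}-\gap_S(x)\big]$.
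\end{lemma}
\begin{proof}
Since $\tau^2+\kappa^2=(1+\eps)\tau^2$, Inequality~\eqref{eq:kappa} gives $\bE C_\tau(A\one_{S'})\ge\eps Q_S(x)$. By the concavity of $Q_S$,
\[
Q_S(\one_O)\le Q_S(x)+\inner{\one_O-x,\nabla Q_S(x)}\le Q_S(x)+\inner{x-\one_O,\nabla\Gamma_S(x)}+\gap_S(x).
\]
Finally, by the concavity of $C$,
\begin{align*}
\eps Q_S(\one_O)&=\bE\,C\big((1-\eps)(A\one_S+\tau\zeta)+\eps(A\one_O+2\tau\zeta)\big)\\
&\ge(1-\eps)C_\tau(A\one_S)+\eps C_{2\tau}(A\one_O).\qedhere
\end{align*}
\end{proof}

Adding the two lemmas gives our main algorithmic result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\ge1$ with the following property. In the setting of Section~\ref{sec:setting}, given $\eps\in(0,1)$ and $\delta>0$, one can compute in expected time polynomial in $n,d,1/\eps,\Lambda/\delta$ a random base $S$ such that, for every base $O$,
\[
\bE[g(S)+C(A\one_S)]\ge(1-1/e-\eps)\,g(O)+\bE\,C\Big(A\one_O+\frac{c}{\sqrt\eps}\,\zeta\Big)-\delta.
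\]
The number of queries to $g$ is polynomial in every execution.
\end{theorem}
\begin{proof}
Let $\Phi(S)=(1+4\eps)\bar g(S)+C_\tau(A\one_S)$. Lemmas~\ref{lem:substep} and~\ref{lem:concstep}, together with $C_\tau\le C$, show that
\begin{multline*}
\eps^{-1}\,\bE[\Phi(S_{t+1})-\Phi(S_t)]\ge(1-1/e-c_1\eps)g(O)+C_{2\tau}(A\one_O)-\delta\\
-\bE[(1+c_1\eps)g(S_t)+C(A\one_{S_t})].
\end{multline*}
The values of $\Phi$ on two bases differ by at most $(n+2\ln\eps^{-1})\Lambda$. So the average of the left side over $t$ is at most $\delta$. Running Algorithm~\ref{alg:main} on $g/(1+c_1\eps)$ in place of $g$ therefore gives
\[
\bE F(S)\ge(1-1/e-2c_1\eps)g(O)+C_{2\tau}(A\one_O)-2\delta.
\]
It remains to rescale $\eps$ and $\delta$ by constants. The time bound follows from Lemma~\ref{lem:round} and Observation~\ref{obs:fw}, and the query bound holds because \textsc{Round} never queries $g$.
\end{proof}

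\begin{corollary}\label{cor:constraints}
Let a box $\mathcal B\subseteq\bR^d$ and a value $v>0$ be given, and suppose that some base $O$ has $A\one_O\in\mathcal B$ and $g(O)\ge v$. For $\eps\in(0,1/2)$, in expected time polynomial in $n,d,1/\eps$ one can find a base $S$ with
\[
g(S)\ge(1-1/e-\eps)v\qquad\text{and}\qquad\dist_\infty(A\one_S,\mathcal B)=O\big(\sqrt{\eps^{-1}\log(d/\eps)}\big).
\]
\end{corollary}
\begin{proof}
Let $\eps'=\eps/4$, $\sigma=c/\sqrt{\eps'}$ and $r=\sqrt{2\ln(2d/\eps')}$. Apply Theorem~\ref{thm:main} with parameters $\eps'$ and $\delta=\eps'v$ to the functions $\min\{g,v\}$ and $C(p)=-v\,(\dist_\infty(p,\mathcal B)/\sigma-r)^+$, for which $\Lambda=v$. We have $C_\sigma(A\one_O)\ge-v\int_r^\infty2de^{-s^2/2}ds\ge-\eps'v$. So the objective has mean at least $(1-1/e-3\eps')v$. As it never exceeds $v$, it is at least $(1-1/e-\eps)v>0$ with probability at least $\eps'$. Repeat until this happens. The base found has the required value, and its distance from $\mathcal B$ is at most $\sigma(r+1)$.
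\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Algorithms with Polynomially Many Queries}

We build a submodular function that, as far as an algorithm can see, penalizes sets whose feature vectors cancel. A hidden base has feature sum zero and escapes the penalty.

Fix an integer $q\ge1$, and let $s=4q+3$ and $t=2^s$. Let $k$ be a sufficiently large power of $2$, and let $\alpha>0$ be a sufficiently small absolute constant. Set
\[
n=k^4,\qquad\eps=\frac tk,\qquad b=2k\log_2k,\qquad\gamma=\frac{\alpha}{kb},\qquad\lambda=\frac{120\eps}{k},\qquad d=\Big\lceil\frac{4\lambda^2\ln n}{\gamma^2}\Big\rceil.
\]
Then $d=\Theta(t^2\log^3k)$. The bases are all sets of size $k$.

Identify $N$ with a vector space over $\mathbb F_2$. Choose non-zero $z_1,\dots,z_d\in N$ such that the unit vectors $a_i=d^{-1/2}((-1)^{z_r\cdot i})_{r\le d}$ obey $|\inner{a_i,a_l}|\le\gamma/\lambda$ for all $i\ne l$. By Hoeffding's inequality, a uniformly random choice fails with probability at most $(2+d)/n<1$. Let $W$ have zero diagonal and off-diagonal entries $W_{il}=\lambda\inner{a_i,a_l}$, so that $|W_{il}|\le\gamma$.

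Fix a base $O$ with $A\one_O=0$. On $\Omega=\{x\in[0,1]^n:\|x\|_1\le b\}$, write $x=u+v$, where $u$ is supported on $O$ and $v$ outside $O$, and let $j=\|u\|_1$. Let $\chi\colon\bR\to[0,1]$ be a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\begin{gather*}
h_*(x)=\exp\big(-\|x\|_1/k-\tfrac12x^\top Wx\big),\qquad h_O(x)=h_*(v)\,\psi(w(x)),\\
w(x)=\frac jk+u^\top Wv+\tfrac12\chi(j/t)\,u^\top Wu,\qquad
\psi(w)=\begin{cases}e^{-w}&w\le4\eps,\\e^{-4\eps}(1+4\eps-w)&w\ge4\eps.\end{cases}
\end{gather*}
Note that $|w-j/k|\le\gamma jb=\alpha j/k$. Let $g_O(S)=1-\max\{h_O(\one_S),1/k\}$ if $|S|\le b$, and $g_O(S)=1-1/k$ otherwise. Define $g_*$ from $h_*$ in the same way.

\begin{lemma}\label{lem:hard}
The function $g_O$ is monotone and submodular with values in $[0,1]$, and $g_O(O)\ge1-4\eps$. Moreover, $g_O(S)=g_*(S)$ whenever $|S\cap O|\le t$ or $|S|>b$.
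\end{lemma}
\begin{proof}
We show that the first derivatives of $h_O$ on $\Omega$ are non-positive and that its mixed second derivatives are non-negative. The gradient of $h_O$ is Lipschitz, and at $w=4\eps$ the bounds below hold for both one-sided values of $\psi''$. All constants in $O(\cdot)$ are absolute.

Suppose $j\le2t$. Then $w\le4\eps$, so $h_O=e^{-E}$, where $E=\|v\|_1/k+\frac12v^\top Wv+w$. The first derivatives of $E$ are $(1+O(\alpha))/k$, and its second derivatives are $O(\gamma)=O(\alpha/k^2)$. Thus $\partial_ih_O\le0$ and $\partial_{il}h_O=h_O\cdot(\partial_iE\,\partial_lE-\partial_{il}E)\ge0$.

Suppose $j\ge2t$. Put $p_i=1/k+(Wv)_i=(1+O(\alpha))/k$, so that $w=\sum_{i\in O}u_ip_i$. Since $A\one_O=0$, we have $\sum_{i\in O}W_{il}=0$ for every $l\notin O$. This gives $\sum_{i\in O}p_i=1$, and hence
\[
1-w=\sum_{i\in O}(1-u_i)p_i\ge\frac{k-j}{2k},\qquad|\partial_lw|=\Big|\sum_{i\in O}(1-u_i)W_{il}\Big|\le\frac{2\alpha}{k}(1-w)\quad(l\notin O).
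\]
On $[0,1]$ we have $\psi'<0$, $0\le\psi''\le\psi\le|\psi'|$ and $(1-w)|\psi'|\le\psi$. In particular, $|\psi'\partial_lw|\le2\alpha\psi/k$. For $i,i'\in O$ and $l,l'\notin O$, the derivatives of $h_O$, divided by $h_*(v)$, are
\begin{align*}
\partial_i:\quad&\psi'p_i\le0,\\
\partial_l:\quad&-p_l\psi+\psi'\partial_lw=-(1+O(\alpha))\psi/k\le0,\\
\partial_{ii'}:\quad&\psi''p_ip_{i'}\ge0,\\
\partial_{il}:\quad&-p_lp_i\psi'+\psi''p_i\,\partial_lw+\psi'W_{il}=(1+O(\alpha))|\psi'|/k^2\ge0,\\
\partial_{ll'}:\quad&(p_lp_{l'}-W_{ll'})\psi-\psi'(p_l\partial_{l'}w+p_{l'}\partial_lw)+\psi''\partial_lw\,\partial_{l'}w=(1+O(\alpha))\psi/k^2\ge0.
\end{align*}

So $1-h_O$ is monotone and submodular on sets of size at most $b$, and truncation at $1-1/k$ preserves both properties. If $b-2\le|S|\le b$, then $h_O(\one_S)\le h_*(v)\le e^{-(1-\alpha)(b-2-k)/k}\le1/k$. Thus $g_O$ is constant on sets of size at least $b-2$, and it is monotone and submodular on all of $2^N$. Finally, $g_O(\varnothing)=0$, $h_O(\one_O)=\psi(1)\le4\eps$, and $h_O=h_*$ when $j\le t$.
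\end{proof}

\begin{lemma}\label{lem:hide}
There is a distribution over bases $O$ with $A\one_O=0$ such that $\Pr[g_O(S)\ne g_*(S)]\le2k^{-s}$ for every fixed set $S$.
\end{lemma}
\begin{proof}
Let $O$ be a uniformly random affine subspace of $N$ with $k$ points. Coordinate $r$ of $A\one_O$ vanishes unless $z_r$ is orthogonal to the direction space of $O$, which happens with probability $(n/k-1)/(n-1)\le1/k$. So $A\one_O=0$ with probability at least $1-d/k\ge1/2$. Conditioning on this event at most doubles any probability.

By Lemma~\ref{lem:hard}, $g_O(S)\ne g_*(S)$ requires $|S|\le b$ and $|S\cap O|>2^s$. In that case $S\cap O$ contains $s$ affinely independent points. Before conditioning, $s$ given affinely independent points lie in $O$ with probability at most $(k/n)^s$. A union bound gives $(bk/n)^s\le k^{-s}$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every integer $q\ge1$ there is $c_q>0$ such that the following holds whenever $\eps$ is a sufficiently small power of $1/2$. There are a uniform matroid of rank $k=\Theta_q(1/\eps)$ on $n=k^4$ elements, a matrix $A$ with unit columns and $O_q(\log^3\eps^{-1})$ rows, and a concave $1$-Lipschitz function $C$, for which no randomized algorithm making at most $n^q$ value queries achieves \eqref{eq:goal} for all monotone submodular $g\colon2^N\to[0,1]$ with $\delta=\eps$ and
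\[
\sigma\le c_q\,\eps^{-1/2}\log^{-3/2}\eps^{-1}.
\]
\end{theorem}
\begin{proof}
Use the above construction with $C(p)=-(\|p\|-\sqrt k/2)^+$, and choose $c_q$ so that $\sigma\le\frac14\sqrt{k/d}$. By Gaussian concentration, $-C_\sigma(0)\le\sigma\,\bE(\|\zeta\|-2\sqrt d)^+\le\sigma e^{-d/2}\le\eps$. For $g=g_O$, the right side of \eqref{eq:goal} is therefore at least
\[
(1-1/e-\eps)(1-4\eps)-2\eps\ge1-1/e-7\eps.
\]

On the other hand, every base $S$ obeys $g_*(S)+C(A\one_S)\le1-1/e-11\eps$. Indeed, if $\|A\one_S\|^2>k/2$, then $C(A\one_S)\le-1$. Otherwise $\frac12\one_S^\top W\one_S=\frac\lambda2(\|A\one_S\|^2-k)\le-30\eps$, and so $g_*(S)\le1-e^{-1+30\eps}\le1-1/e-11\eps$.

Fix the random choices of the algorithm, and run it for at most $n^q$ queries with the oracle $g_*$. Draw $O$ as in Lemma~\ref{lem:hide}. Except with probability $2(n^q+1)k^{-s}\le4k^{-3}$, the functions $g_O$ and $g_*$ agree on all the queries and on the output. The algorithm then behaves identically on $g_O$. Since $F\le1$, its expected value on $g_O$, averaged over $O$, is at most $1-1/e-11\eps+4k^{-3}<1-1/e-7\eps$. Hence \eqref{eq:goal} fails for some $O$.
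\end{proof}

\noindent\textbf{Remark:} In these instances $d$, $1/\eps$ and $\Lambda/\delta$ are all at most $n$. So the theorem applies to every algorithm whose number of queries is polynomial in the parameters of Theorem~\ref{thm:main}. The same instances, with $\mathcal B=\{0\}$ and $v=1-4\eps$, show that the violation in Corollary~\ref{cor:constraints} cannot be reduced below $\sqrt{k/(2d)}=\tilde\Omega(\eps^{-1/2})$.

\subsection{Rounding the Multilinear Extension}

Our last result explains why Algorithm~\ref{alg:main} optimizes again after every rounding.

\begin{theorem}\label{thm:barrier}
For every sufficiently small $\eps>0$ there are a uniform matroid, a point $x\in P$, a matrix $A$ with unit columns and a non-negative monotone submodular $g$ with the following property. If $S$ is a random base such that $\bE g(S)\ge(1-\eps)G(x)$ and $A(\one_S-x)$ is $\sigma$-subgaussian, then $\sigma=\Omega(\eps^{-1}\log^{-3/2}\eps^{-1})$.
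\end{theorem}
\begin{proof}
Take $n$ even, rank $n/2$ and $x=\half$. Normalized random sign vectors give unit vectors $a_i$ in dimension $d=O(\log n)$ with $\inner{a_i,a_j}\le1/2$ for $i\ne j$. Let $p_i=(a_i,1)$ and $R=\sqrt{24n}$. For $\xi\in[-1,1]^n$, put $z=\sum_i\xi_ip_i$ and $s=\sum_i\xi_i$, and define
\[
\phi(\xi)=\sqrt{R^2+\|z\|^2}-\tfrac74\,\Xi(s),\qquad\text{where }\ \Xi''(s)=(R^2+s^2)^{-1/2},\quad\Xi(0)=\Xi'(0)=0.
\]
Let $\hat z=z/\sqrt{R^2+\|z\|^2}$. For $i\ne j$,
\[
\inner{p_i,p_j}-\inner{p_i,\hat z}\inner{p_j,\hat z}\le\inner{p_i,p_j}+\tfrac14\|p_i-p_j\|^2=\tfrac14\|p_i+p_j\|^2\le\tfrac74.
\]
The mixed derivative of the square root is the left side divided by $\sqrt{R^2+\|z\|^2}\ge\sqrt{R^2+s^2}$. Hence $\partial_{ij}\phi\le0$. Also, $|\partial_i\phi|\le M$ for some $M=O(\log n)$. So $g(S)=\phi(2\one_S-\one)-\phi(-\one)+2M|S|$ is monotone and submodular, with values in $[0,4Mn]$.

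For uniform signs $\xi$ we have $\bE s^2=n$, $\bE\|z\|^2=2n$ and $\bE\|z\|^4\le12n^2$. Using $\sqrt{R^2+r}\ge R+\frac{r}{2R}-\frac{r^2}{8R^3}$ for $r\ge0$, and $\Xi(s)\le\frac{s^2}{2R}$, we get $\bE\phi\ge R+\frac{n}{16R}$.

For a base we have $s=0$ and $\|z\|=2\|A(\one_S-x)\|$. If $\sigma^2\le n/(64d)$, the random base thus has $\bE\|z\|^2\le4\sigma^2d\le n/16$, and so $\bE\phi\le R+\frac{n}{32R}$. Then $G(x)-\bE g(S)\ge n/(32R)$, which is an $\Omega(1/(\sqrt n\log n))$ fraction of $G(x)$. For a suitable $n=\Theta(\eps^{-2}\log^{-2}\eps^{-1})$ this fraction exceeds $\eps$. Therefore $\sigma^2>n/(64d)$.
\end{proof}

\section{Conclusion}

For monotone submodular plus concave objectives over matroid bases, the loss $\eps$ in the submodular coefficient and the noise $\sigma$ in the concave term trade off as $\eps\sigma^2=\tilde\Theta(1)$, among algorithms that are polynomial in the instance and in $1/\eps$. A factor of $\log^{3/2}\eps^{-1}$ remains between our two bounds on $\sigma$. Our hard instances have size polynomial in $1/\eps$, so they leave open whether less noise suffices when the running time may depend arbitrarily on $\eps$. We also do not know the trade-off for non-monotone submodular terms.

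\end{document}
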